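\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\hA}{\widehat{\mathcal{A}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\mat}{mat}
\DeclareMathOperator{\tr}{tr}

\title{A sequential online algorithm for streaming Tucker approximation with frame-by-frame error guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Tucker approximation of an order-$d$ tensor that arrives one frame (slice) at a time, when accuracy is judged on each frame separately. For a stream of known length $m$ we give a deterministic one-pass algorithm that never revises its output. Against \emph{every} tensor of multilinear rank $(r_1,\dots,r_d)$, on all but a fraction $\eta$ of the frames, its error is at most $1+\eps$ times that of the competitor or at most $\tau$ times the norm of the frame. The output has larger ranks, whose sum is $O\big((r_1+\dots+r_d)\log(d/(\eps\tau))/(\eps\eta)\big)$. For fixed $d$, equal target ranks, $\tau\le\eps/4$ and $\eta\le1/2$, this is optimal in the worst case among deterministic online algorithms, up to a constant factor. For frames of norm at most one, a variant with a further factor $O(\eps^{-1}\log(2/\tau)\log(1+m))$ in the ranks is nearly optimal, down to the error level $\tau$, for the worst frame and for all symmetric norms of the frame errors at once. We also show that linear sketches, such as sequential multilinear Nystr\"om, need $\Omega(n_1m)$ measurements to control the worst frame within a constant factor, when $\tau$ is small and the first dimension $n_1$ is at least of order $\log m$.
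\end{abstract}

\section{Introduction}

A tensor $\cL\in\RR^{n_1\times\dots\times n_d}$ has multilinear rank at most $(r_1,\dots,r_d)$ if it can be written in Tucker format,
\[
\cL=\mathcal{C}\times_1F_1\times_2\dots\times_dF_d,\qquad \mathcal{C}\in\RR^{r_1\times\dots\times r_d},\quad F_k\in\RR^{n_k\times r_k}.
\]
We want to approximate in this format a tensor $\cA$ whose last mode is time. Its $m=n_d$ frames arrive one after another, and each is discarded before the next one is seen.

Bucci and Hashemi \cite{BH} compress videos in this way with the sequential multilinear Nystr\"om (SMLN) algorithm, and they assess the result by the peak signal-to-noise ratio (PSNR) of individual frames. Their error bound, like those for other one-pass Tucker sketches \cite{BR,Haselby,Sun}, concerns the Frobenius norm of the whole tensor. These two criteria can disagree completely, even for matrices. Take $\ell$ orthogonal frames of norm $2\sqrt m$ and $m-\ell$ copies of a unit frame orthogonal to them. The best rank-$\ell$ approximation in the Frobenius norm vanishes on all the copies, although a rank-one matrix reproduces them exactly.

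We ask whether a single approximation, computed in one pass, can compete with all low-rank tensors \emph{frame by frame}. The answer is yes if its ranks are allowed to exceed those of the competitors. Our algorithm, sequential residual accumulation (SRA), is deterministic and runs in polynomial time. It is also \emph{online}: the approximation of each frame is final before the next frame arrives. Assume that $m$ is known, and let $R=r_1+\dots+r_d$.
\begin{itemize}
\item With ranks summing to $O(R\log(d/(\eps\tau))/(\eps\eta))$, no tensor of multilinear rank $(r_1,\dots,r_d)$ is more accurate than SRA by a factor exceeding $1+\eps$ on more than $\eta m$ frames, not counting frames that SRA resolves to relative error $\tau$ (Theorem~\ref{thm:most}). Nothing is assumed about the data, so any set of frames may be arbitrarily corrupted. The factor $1+\eps$ does not depend on $d$.
\item For frames of norm at most one, a further factor $O(\eps^{-1}\log(2/\tau)\log(1+m))$ in the ranks controls the whole distribution of the frame errors above $\tau$. One output is then nearly optimal for the worst frame, for the sum of the errors, and for every other symmetric norm (Theorem~\ref{thm:all}).
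\item For $\tau\le1/4$ and $\eta\le1/2$, every deterministic online algorithm with the first guarantee needs rank $\Omega(r\log(1/\tau)/(\eps\eta))$ on some streams, when all $r_k=r$ (Theorem~\ref{thm:online}). For small $\tau$ and $n_1\gtrsim\log m$, a linear sketch needs $\Omega(n_1m/C^2)$ measurements to control the worst frame within a factor $C$ (Theorem~\ref{thm:linear}).
\end{itemize}

SRA is closest to the online principal component analysis of Boutsidis, Garber, Karnin and Liberty \cite{BGKL}, which has an additive bound on the total squared error of a matrix. Randomized residual sampling gives relative bounds on that error with a logarithmic rank overhead \cite{BLVZ}. The total error after removing a prescribed number of outliers is treated offline in \cite{BK} and online in \cite{ZS}. For the worst column of a matrix, \cite{EKMWZ} gives a streaming coreset with distortion of order $\sqrt r$ up to logarithms. That result keeps the rank at $r$, so it is not directly comparable with ours. Incremental tensor algorithms such as \cite{TTICE,De} meet a given tolerance and let the ranks grow as needed. To our knowledge, the guarantees of Theorems~\ref{thm:most} and~\ref{thm:all} are new for one-pass algorithms even when $d=2$.

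\section{Notations and preliminaries}

Let $d\ge2$. We write $\cA^{(t)}\in\RR^{n_1\times\dots\times n_{d-1}}$ for frame $t$ of $\cA$. The Frobenius norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, the positive semidefinite order is $\preceq$, and $\log$ is the natural logarithm. Arithmetic is exact.

For a frame $\cX$ and $k<d$, $\mat_k(\cX)$ is the mode-$k$ matricization, whose columns lie in $V_k=\RR^{n_k}$. The time mode is handled in the same notation: $V_d$ is the space of frames, and $\mat_d(\cX)$ is $\cX$ written as a single column. An operator $P_k$ on $V_k$ acts on frames by $\mat_k(P_k\cX)=P_k\mat_k(\cX)$.

A \emph{competitor of size $R$} is a tensor $\cL$ with the dimensions of $\cA$ whose multilinear ranks $r_1,\dots,r_d$ sum to at most $R$. For such a tensor there are matrices $U_k$ with $r_k$ orthonormal columns in $V_k$ such that
\begin{equation}\label{eq:model}
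\operatorname{range}\mat_k(\cL^{(t)})\subseteq\operatorname{range}U_k\qquad\text{for all $t$ and $k=1,\dots,d$.}
\end{equation}
For $k=d$ this says that the frames of $\cL$ span a space of dimension $r_d$. The frame errors of our approximation $\hA$ and of the competitor are
\[
\sigma_t=\|\cA^{(t)}-\hA^{(t)}\|,\qquad e_t=\|\cA^{(t)}-\cL^{(t)}\|.
\]
Throughout, $\eps,\eta\in(0,1]$, $\tau\in(0,1)$, and
\[
\Lambda=\log\frac{24d}{\eps\tau^2}.
\]
We say that $\cL$ \emph{wins frame $t$} if
\begin{equation}\label{eq:win}
\sigma_t>\max\{(1+\eps)e_t,\ \tau\|\cA^{(t)}\|\}.
\end{equation}

\section{Sequential residual accumulation (SRA)}

SRA is built from three known devices. The method of \cite{BGKL} accumulates the Gram matrix of past residuals, and adds an eigenvector to the basis once its eigenvalue is large. Frequent Directions \cite{Liberty} keeps such a matrix of low rank by shifting its eigenvalues downwards. ST-HOSVD \cite{STHOSVD} and SMLN process each mode after the preceding ones have been compressed. We combine these devices and divide every residual by its own norm. The influence of a frame is then a weight $q$ that we choose, whatever the size of the frame or of its error.

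The state depends on an integer budget $\ell$. For $k=1,\dots,d$ it contains a subspace $S_k\subseteq V_k$, with orthogonal projector $P_k$, and a positive semidefinite matrix $G_k$ on $V_k$. Initially $S_k=\{0\}$ and $G_k=0$. The state changes only through Algorithm~\ref{alg:update}.

\begin{algorithm}[ht]
\caption{$\mathrm{Update}(\cX,q)$}\label{alg:update}
\begin{algorithmic}
\State \textbf{Input} A frame $\cX$ and a weight $0<q\le1/2$.
\State Set $\cB_0=\cX$. For $k=1,\dots,d$ set $\cB_k=P_k\cB_{k-1}$ and $Y_k=\mat_k(\cB_{k-1}-\cB_k)$.
\State Set $\sigma=\|\cX-\cB_d\|$. If $\sigma=0$, return.
\For{$k=1,\dots,d$}
\State \emph{Add:} replace $G_k$ by $G_k+q\,\sigma^{-2}Y_kY_k^T$.
\State \emph{Move:} enlarge $S_k$ by the eigenvectors of $G_k$ with eigenvalue at least $1/2$,
\State \qquad and set these eigenvalues to zero.
\State \emph{Shift:} let $\delta$ be the $(\ell+1)$st largest eigenvalue of $G_k$ (zero if there is none),
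\State \qquad and replace every eigenvalue $g$ by $\max(g-\delta,0)$.
\EndFor
\end{algorithmic}
\end{algorithm}

By induction on the updates, the subspaces only grow, $\operatorname{rank}G_k\le\ell$, and
\begin{equation}\label{eq:inv}
0\preceq G_k\preceq\tfrac12(I-P_k),\qquad S_d+\operatorname{range}G_d\subseteq S_1\otimes\dots\otimes S_{d-1}.
\end{equation}
Indeed, the columns of $Y_k$ are orthogonal to $S_k$, the column $Y_d$ lies in $S_1\otimes\dots\otimes S_{d-1}$, and the move leaves only eigenvalues below $1/2$, with eigenvectors orthogonal to the enlarged $S_k$. By \eqref{eq:inv}, the $P_k$ commute as operators on frames and $P_d\cdots P_1=P_d$. The frames $\cB_{k-1}-\cB_k$ are therefore mutually orthogonal, and
\begin{equation}\label{eq:split}
\cX-P_d\cX=\sum_{k=1}^d(\cB_{k-1}-\cB_k),\qquad \sigma^2=\sum_{k=1}^d\|Y_k\|^2 .
\end{equation}

We store $S_d$ and $G_d$ in the coordinates given by orthonormal bases of $S_1,\dots,S_{d-1}$. An update takes $O(d)$ mode products and $d$ singular value decompositions. We shall have $\sum_k\dim S_k\le\ell$, so the state occupies
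\[
O\Big(\ell\,(n_1+\dots+n_{d-1})+\ell\,\big(\ell/(d-1)\big)^{d-1}\Big)
\]
numbers.

\section{SRA in the streaming model}

Each frame is approximated by its projection on the current space $S_d$. Since the spaces grow, the mode-$k$ rank of $\hA$ is at most the final dimension of $S_k$. The bases of $S_1,\dots,S_{d-1}$ are the factor matrices, the basis of $S_d$ gives the slices of the core, and the coordinates of $\hA^{(t)}$ form row $t$ of $F_d$. Later updates only append to these arrays, padding the earlier slices and rows with zeros.

It remains to choose the weights. Algorithm~\ref{alg:uniform} gives all frames the same weight.

\begin{algorithm}[ht]
\caption{SRA with uniform weights}\label{alg:uniform}
\begin{algorithmic}
\State \textbf{Input} The number of frames $m$ and a budget $1\le\ell\le m$.
\For{$t=1,\dots,m$}
\State Output $\hA^{(t)}=P_d\cA^{(t)}$ and $\sigma_t$. Call $\mathrm{Update}(\cA^{(t)},\ell/(2m))$.
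\EndFor
\end{algorithmic}
\end{algorithm}

To control the worst frame, an unusually large error must receive more weight. Algorithm~\ref{alg:levels} keeps a counter for each error level and spends less on a level that has often been exceeded. Given $R,\eps,\eta,\tau$ and $m$, its parameters are
\begin{equation}\label{eq:par}
\lambda_i=\tau(1+\eps)^i,\quad J=\Big\lceil\frac{\log(1/\tau)}{\log(1+\eps)}\Big\rceil,\quad \omega=\frac{12R\Lambda}{\eps\eta},\quad \ell=\lceil2J\omega\log_2(1+m)\rceil .
\end{equation}

\begin{algorithm}[ht]
\caption{SRA with level weights}\label{alg:levels}
\begin{algorithmic}
\State \textbf{Input} The parameters \eqref{eq:par}. Set $\nu_1=\dots=\nu_J=0$.
\For{$t=1,\dots,m$}
\For{$i=1,\dots,J$}
\State Set $w=\omega/(1+\nu_i)$ and $s=0$.
\While{$s<w$ and $\|\cA^{(t)}-P_d\cA^{(t)}\|>\lambda_i$}
\State Set $q=\min(1/2,w-s)$, call $\mathrm{Update}(\cA^{(t)},q)$, and increase $s$ by $q$.
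\EndWhile
\State Increase $\nu_i$ by $\theta_{t,i}=s/w$.
\EndFor
\State Output $\hA^{(t)}=P_d\cA^{(t)}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Analysis of SRA}

We state the two guarantees first. Both hold for all competitors simultaneously, including those chosen after the output is known.

\begin{theorem}\label{thm:most}
Let $\cA$ be any tensor with $m\ge\ell$ frames, and let $\hA$ be the output of Algorithm~\ref{alg:uniform}. The multilinear ranks of $\hA$ sum to at most $\ell$. For all $R,\eps,\tau$ and every competitor $\cL$ of size $R$ the following hold.
\begin{enumerate}
\item[(a)] $\cL$ wins at most $8R\Lambda m/(\eps\ell)$ frames. In particular it wins at most $\eta m$ frames if $\ell\ge8R\Lambda/(\eps\eta)$.
\item[(b)] Let $D_t^2=\|\hA^{(t)}-\cL^{(t)}\|^2+\sigma_t^2$. For all but $8R\Lambda m/(\eps^2\ell)$ frames,
\[
|e_t^2-D_t^2|\le\eps\,\big(D_t^2+\tau^2\|\cA^{(t)}\|^2\big).
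\]
\item[(c)] With $\log_+=\max(\log,0)$, and omitting the frames with $\sigma_t=0$,
\[
\frac1m\sum_{t}\log_+\frac{\sigma_t^2}{e_t^2+\tau^2\|\cA^{(t)}\|^2}\le\frac{4R\Lambda^2}{\ell}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:all}
Let $\|\cA^{(t)}\|\le1$ for all $t$, and let $\hA$ be the output of Algorithm~\ref{alg:levels}. Its multilinear ranks sum to at most
\[
\ell=O\Big(\frac{R\Lambda\log(2/\tau)\log(1+m)}{\eps^2\eta}\Big).
\]
For every competitor of size $R$ and every $\lambda\ge\tau$,
\begin{equation}\label{eq:tail}
\#\{t:\ e_t\le\lambda,\ \sigma_t>(1+\eps)^2\lambda\}\ \le\ \eta\,\#\{t:\ e_t>\lambda\}.
\end{equation}
Consequently, with $\bar e_t=\max(e_t,\tau)$,
\begin{equation}\label{eq:norms}
\max_t\sigma_t\le(1+\eps)^2\max_t\bar e_t,\qquad
\Phi(\sigma_1,\dots,\sigma_m)\le(1+\eta)(1+\eps)^2\,\Phi(\bar e_1,\dots,\bar e_m)
\end{equation}
for every norm $\Phi$ on $\RR^m$ that is invariant under permutations and sign changes.
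\end{theorem}

Both theorems rest on the following lemma. It says that the residuals can correlate with a given competitor only during updates of bounded total weight. Its proof uses a log-determinant potential, a standard tool in online learning \cite{CCG}. Here the potential is restricted to the subspaces of the competitor, so adding the residual of an unrelated or corrupted frame never increases it.

\begin{lemma}\label{lem:key}
Consider any sequence of updates of total weight at most $\ell/2$. Then $\sum_k\dim S_k\le\ell$ throughout. Let $\cL$ be a competitor of size $R$, and assign to each update $(\cX,q)$ an arbitrary frame $\cZ$ of $\cL$. With $P_d$ taken just before that update, put $\cY=\cX-P_d\cX$, $\mu^2=\eps\tau^2/16$, and
\[
\rho^2=\frac{\langle\cY,\cZ\rangle^2}{\|\cY\|^2\,\big(\|\cZ-P_d\cZ\|^2+\mu^2\|\cZ\|^2\big)},
\]
where $\rho\ge0$, and $\rho=0$ if $\cY=0$ or $\cZ=0$. Then
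\begin{equation}\label{eq:key}
\sum_{\mathrm{updates}}q\,\rho^2\le2R\Lambda .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:split}, an update with $\sigma>0$ adds exactly $q$ to $\sum_k\tr G_k$. Each moved eigenvector removes at least $1/2$ from this sum, and each shift removes at least $(\ell+1)\delta$. Hence at most $\ell$ eigenvectors are moved, and all shifts together, over all modes and updates, sum to at most $1/2$.

Let $U_k$ be as in \eqref{eq:model}, and define
\[
\gamma=\frac{2\mu^2}{d},\qquad N_k=I-P_k-G_k,\qquad H_k=\gamma I+U_k^TN_kU_k,\qquad \varphi=\sum_{k=1}^d\log\det H_k .
\]
Between updates, and also right after a move,
\begin{equation}\label{eq:N}
\tfrac12(I-P_k)\preceq N_k\preceq I-P_k .
\end{equation}
We follow $\varphi$ through the three operations.

The addition subtracts $q\sigma^{-2}Y_kY_k^T\preceq\frac12(I-P_k)$ from $N_k$, which therefore stays positive semidefinite. By concavity, $\log\det(H-E)\le\log\det H-\tr(H^{-1}E)$ whenever $H$ and $H-E$ are positive definite. So the $d$ additions of one update decrease $\varphi$ by at least $q\sigma^{-2}\Delta$, where
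\[
\Delta=\sum_{k=1}^d\|H_k^{-1/2}U_k^TY_k\|^2
\]
and the $H_k$ are taken before the update.

Moving a unit eigenvector $v$ with eigenvalue $g$ subtracts $(1-g)vv^T$ from $N_k$. Since $g\le1$, this does not increase $\varphi$.

A shift adds at most $\delta(I-P_k)\preceq2\delta N_k$ to $N_k$, so it increases $\varphi$ by at most $r_k\log(1+2\delta)\le2R\delta$. All shifts together increase $\varphi$ by at most $R$.

Initially $H_k=(1+\gamma)I$, and $H_k\succeq\gamma I$ at all times. It follows that
\begin{equation}\label{eq:budget}
\sum_{\text{updates with }\sigma>0}q\,\sigma^{-2}\Delta\le R\log(1+1/\gamma)+R\le R\Lambda .
\end{equation}
The last step uses $1/\gamma=8x$ with $x=d/(\eps\tau^2)\ge2$, and $\mathrm{e}\,(1+8x)\le24x$.

We now bound $\Delta$ from below for a single update. Set $\cZ_k=P_{k-1}\cdots P_1\cZ$ for $k<d$, and $\cZ_d=\cZ$. The frame $\cB_{k-1}-\cB_k$ is fixed by $P_1,\dots,P_{k-1}$, so it has the same inner product with $\cZ$ as with $\cZ_k$. Products in other modes do not enlarge the range of a matricization. Thus \eqref{eq:model} gives $\mat_k(\cZ_k)=U_kC_k$ with $\|C_k\|\le\|\cZ\|$. By \eqref{eq:split} and the Cauchy--Schwarz inequality,
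\[
\langle\cY,\cZ\rangle^2=\Big(\sum_{k=1}^d\langle U_k^TY_k,C_k\rangle\Big)^2\le\Delta\sum_{k=1}^d\|H_k^{1/2}C_k\|^2 .
\]
By \eqref{eq:N}, $\|H_k^{1/2}C_k\|^2\le\gamma\|\cZ\|^2+\|(I-P_k)\cZ_k\|^2$. For $k=d$ the last term is $\|\cZ-P_d\cZ\|^2$. The other terms telescope:
\begin{equation}\label{eq:tele}
\sum_{k<d}\|(I-P_k)\cZ_k\|^2=\|\cZ\|^2-\|P_{d-1}\cdots P_1\cZ\|^2\le\|\cZ-P_d\cZ\|^2 .
\end{equation}
Since $d\gamma=2\mu^2$, we obtain $\langle\cY,\cZ\rangle^2\le2\Delta\,(\|\cZ-P_d\cZ\|^2+\mu^2\|\cZ\|^2)$. As $\|\cY\|=\sigma$, this says $\rho^2\le2\sigma^{-2}\Delta$, and \eqref{eq:key} follows from \eqref{eq:budget}.
\end{proof}

Inequality \eqref{eq:tele} is where the sequential order matters: it prevents a factor $d$ from appearing. Next we show that a more accurate competitor must correlate with the residual.

\begin{lemma}\label{lem:win}
In the setting of Lemma~\ref{lem:key}, every update with $\sigma=\|\cY\|>0$ satisfies
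\begin{equation}\label{eq:rho}
\rho^2\ge1-\frac{\|\cX-\cZ\|^2+\mu^2\|\cZ\|^2}{\sigma^2}.
\end{equation}
The updates with $\sigma>\max\{(1+\eps)\|\cX-\cZ\|,\ \tau\|\cX\|\}$ have total weight at most $4R\Lambda/\eps$.
\end{lemma}

\begin{proof}
If $\cZ=0$, then \eqref{eq:rho} holds because $\sigma\le\|\cX\|$. Otherwise let $b=\|\cZ-P_d\cZ\|^2+\mu^2\|\cZ\|^2>0$. Then
\[
\sigma^2\rho^2=\frac{\langle\cY,\cZ\rangle^2}{b}\ge2\langle\cY,\cZ\rangle-b=\sigma^2-\|(I-P_d)(\cX-\cZ)\|^2-\mu^2\|\cZ\|^2,
\]
which gives \eqref{eq:rho}. For an update as in the second claim we have $\|\cX-\cZ\|<\sigma\le\|\cX\|$, hence $\|\cZ\|\le2\|\cX\|\le2\sigma/\tau$. Since $1-(1+\eps)^{-2}\ge3\eps/4$ on $(0,1]$, inequality \eqref{eq:rho} yields $\rho^2\ge3\eps/4-4\mu^2/\tau^2=\eps/2$. Now apply \eqref{eq:key}.
\end{proof}

In both proofs below, every update made with $\cX=\cA^{(t)}$ is assigned the frame $\cZ=\cL^{(t)}$.

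\begin{proof}[Proof of Theorem~\ref{thm:most}]
There are $m$ updates of weight $\ell/(2m)\le1/2$, and the residual in update $t$ has norm $\sigma_t$. Lemma~\ref{lem:key} gives the rank bound and
\begin{equation}\label{eq:sumrho}
\sum_t\rho_t^2\le4R\Lambda m/\ell .
\end{equation}
Part (a) is the second claim of Lemma~\ref{lem:win}.

For (b), the residual $\cY$ is orthogonal to $\hA^{(t)}$, so $e_t^2=D_t^2-2\langle\cY,\cZ\rangle$. Moreover $\|\cZ-P_d\cZ\|\le\|\cZ-\hA^{(t)}\|$ and $\|\cZ\|^2\le2D_t^2+2\|\cA^{(t)}\|^2$. With $b$ as in the previous proof,
\[
|e_t^2-D_t^2|=2\rho_t\sigma_t\sqrt b\le\rho_t(\sigma_t^2+b)\le\rho_t\big(D_t^2+\mu^2\|\cZ\|^2\big)\le\tfrac98\rho_t\big(D_t^2+\tau^2\|\cA^{(t)}\|^2\big).
\]
A frame that violates the inequality in (b) thus has $\rho_t^2>(8\eps/9)^2>\eps^2/2$, and \eqref{eq:sumrho} bounds the number of such frames.

For (c), let $x$ be the argument of the logarithm and suppose $x>1$. Then $e_t<\sigma_t\le\|\cA^{(t)}\|$, so $\|\cZ\|\le2\|\cA^{(t)}\|$, and \eqref{eq:rho} gives $\rho_t^2\ge1-1/x$. Also $x\le\tau^{-2}$. The inequality $\log x\le x-1$ is equivalent to $\log x\le(1+\log x)(1-1/x)$, whence $\log x\le\Lambda\rho_t^2$. Summing and using \eqref{eq:sumrho} completes the proof.
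\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
At level $i$, frame $t$ spends the weight $\omega x$, where $x=\theta_{t,i}/(1+\nu_i)\in[0,1]$ and $\nu_i$ is the counter before this frame. We have
\[
x\le\log_2(1+x)=\log_2(1+\nu_i+\theta_{t,i})-\log_2(1+\nu_i).
\]
The counters never exceed $m$, so the total weight is at most $J\omega\log_2(1+m)\le\ell/2$. Lemmas~\ref{lem:key} and~\ref{lem:win} therefore apply, and the rank bound follows. We note also that at most $Jm+\ell$ updates are made, since all but one in each while loop have weight $1/2$.

Fix $\lambda\ge\tau$, and choose the integer $i\ge1$ with $(1+\eps)\lambda\le\lambda_i<(1+\eps)^2\lambda$. If $i>J$, then $\lambda_i>1\ge\sigma_t$ for all $t$, and \eqref{eq:tail} is trivial. Otherwise put
\[
b=\#\{t:e_t>\lambda\},\qquad g=\sum_{t:\,e_t\le\lambda}\theta_{t,i}.
\]
The counter $\nu_i$ never exceeds $b+g$. Hence the frames with $e_t\le\lambda$ spend a weight of at least $g\omega/(1+b+g)$ at level $i$. In each of these updates $\sigma>\lambda_i\ge\max\{(1+\eps)e_t,\tau\|\cA^{(t)}\|\}$, so Lemma~\ref{lem:win} gives
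\[
\frac{g\,\omega}{1+b+g}\le\frac{4R\Lambda}{\eps}=\frac{\eta\,\omega}{3},\qquad\text{and therefore}\qquad g\le\frac\eta2(1+b).
\]
The residual of a frame never increases while the frame is being processed. A frame with $\sigma_t>\lambda_i$ has thus used its whole allowance at level $i$, that is, $\theta_{t,i}=1$. So the left side of \eqref{eq:tail} is an integer not exceeding $g$. If $b=0$ it is zero, and if $b\ge1$ it is at most $\eta b$. This proves \eqref{eq:tail}.

Taking $\lambda=\max_t\bar e_t$ gives the first bound in \eqref{eq:norms}. For the second, let $f_t=(1+\eps)^2\bar e_t$. For every $s>0$,
\[
\#\{t:\sigma_t>s\}\le(1+\eta)\,\#\{t:f_t>s\}.
\]
This is trivial for $s<(1+\eps)^2\tau$, and otherwise it follows from \eqref{eq:tail} with $\lambda=s/(1+\eps)^2$. The sum of the $j$ largest entries of a nonnegative vector $z$ equals $\int_0^\infty\min(j,\#\{t:z_t>s\})\,ds$. Hence $(\sigma_t)$ is weakly majorized by $(1+\eta)(f_t)$, and Ky Fan's dominance theorem \cite[Ch.~IV]{Bhatia} gives the claim.
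\end{proof}

The quantity $D_t$ in Theorem~\ref{thm:most}(b) is computable from the output. Thus the errors of any low-rank model on most frames can be estimated after the data have been discarded. Replacing a point by its projection and one residual norm is the reduction of Sohler and Woodruff \cite{SW}, who choose the subspace offline to preserve sums of powers of distances.

\begin{remark}\label{rem:short}
Theorem~\ref{thm:most}(a) extends to $m<\ell$. Present each frame $\lceil\ell/m\rceil$ times in a row and keep the last output. Repeating frames does not change the ranks of a competitor, and a competitor that wins the last copy of a frame wins all its copies.
\end{remark}

\begin{remark}
A skip mode $k<d$ in the sense of \cite{BH}, such as the colour mode of a video, is obtained by starting from $S_k=V_k$. Then $Y_k=0$ always, and the mode can be omitted from the potential. It counts neither in $R$ nor in the sum of the output ranks.
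\end{remark}

\subsection{Application to video compression}

Scale the video so that a frame with all entries at peak intensity has norm one. The PSNR of frame $t$ is then $-20\log_{10}\sigma_t$, and $\tau$ corresponds to a ceiling of $-20\log_{10}\tau$ decibels above which we stop comparing.

With $\ell\ge8R\Lambda/(\eps\eta)$, Theorem~\ref{thm:most}(a) says that no Tucker model of size $R$ gains more than $8.7\eps$ dB over SRA, below the ceiling, on more than $\eta m$ frames. A competitor may be zero outside a chosen set of frames. The same bound on the number of frames won therefore applies to every scene or time window, each compared with a model fitted to it alone. Theorem~\ref{thm:all} says that the lowest PSNR in the video is at most $17.4\eps$ dB below the smaller of the ceiling and the best worst-frame PSNR of any model of size $R$. These are worst-case statements. We have not optimized the constants or tested the algorithms numerically.

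\section{Lower bounds}

We first show that the factors $r$, $1/\eps$, $1/\eta$ and $\log(1/\tau)$ in Theorem~\ref{thm:most}(a) are jointly necessary. An online algorithm is here any rule that determines $\hA^{(t)}$ from the first $t$ frames, with no limit on time or memory.

\begin{theorem}\label{thm:online}
Let $r\ge1$, $\eta\le1/2$ and $\tau\le1/4$. For every deterministic online algorithm there are arbitrarily long streams, with $n_1=2m$, for which one of the following holds. Either some tensor of multilinear rank at most $(r,1,\dots,1,r)$ wins more than $\eta m$ frames, or the mode-$d$ rank of the output is at least
\[
\frac{r\log(1/\tau)}{32\,\eps\eta}.
\]
\end{theorem}

\begin{proof}
All input frames are supported on one fixed mode-$1$ fibre, and we identify them with vectors in $\RR^{n_1}$. Let $\beta=1+2\eps$ and $\alpha=1-\beta^{-2}$, and let $K$ be the largest integer with $\beta^K<1/\tau$. Since $\beta\le3<1/\tau$, we have $K\ge1$, and so
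\[
K\ge\frac{K+1}{2}\ge\frac{\log(1/\tau)}{2\log\beta}\ge\frac{\log(1/\tau)}{4\eps}.
\]
The stream has $g=\lfloor1/(2\eta)\rfloor\ge1/(4\eta)$ groups. Each group has $r$ chains, each chain has $K$ phases, and each phase repeats one frame $h$ times. Here $h\ge1$ is arbitrary and $m=grKh$.

At the start of phase $p$ of a chain, choose a unit vector $v_p$ in the fibre that is orthogonal to all vectors chosen before and to all earlier outputs. This is possible because $n_1=2m$. Starting each chain from $u_0=0$, set
\[
a_p=\beta^pu_{p-1}+v_p,\qquad u_p=u_{p-1}+\alpha\beta^{-p}v_p,
\]
and present the frame $a_p$. Since $\beta^2-1=\alpha\beta^2$, we have $\|u_p\|^2\le\alpha^2/(\beta^2-1)=\alpha\beta^{-2}$. Therefore $\|a_p\|^2\le\alpha\beta^{2p-2}+1\le\beta^{2p}$, and $\tau\|a_p\|<1$. Furthermore,
\[
a_p-\beta^pu_K=(1-\alpha)v_p-\alpha\sum_{i=p+1}^K\beta^{p-i}v_i,\qquad
\|a_p-\beta^pu_K\|^2\le\beta^{-4}+\alpha\beta^{-2}=\beta^{-2}.
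\]

For each group, let $\cL$ have the frame $\beta^pu_K$ in phase $p$ of each of its chains, and zero frames outside the group. Its multilinear rank is at most $(r,1,\dots,1,r)$. Suppose that the span of the outputs does not grow during a phase of this group. Then all outputs of the phase are orthogonal to $v_p$, so their errors are at least $\langle a_p,v_p\rangle=1>(1+\eps)/\beta$, and $\cL$ wins all $h$ frames. If $\cL$ wins at most $\eta m\le rKh/2$ frames, the span must grow in at least $rK/2$ phases of the group. If this happens in every group, the mode-$d$ rank is at least $grK/2$, which gives the stated bound.
\end{proof}

For fixed $d$, $r_k=r$ and $\tau\le\eps/4$ we have $R\Lambda=O(r\log(1/\tau))$, so Theorems~\ref{thm:most}(a) and~\ref{thm:online} match up to a constant factor. We do not know whether the rank bound in Theorem~\ref{thm:all} is optimal.

Unlike SMLN, SRA needs the frames to arrive whole, and it does not accept arbitrary linear updates. The next theorem shows that a small linear sketch cannot replace it. We follow the Gaussian channel argument used by Price and Woodruff \cite{PW} for sparse recovery.

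\begin{theorem}\label{thm:linear}
Let $C\ge1$, $\tau\le1/(5C)$ and $n_1\ge\max\{23,\,2\log(6m)\}$. Suppose that a randomized algorithm computes $\hA$, of any rank, from $M$ linear measurements chosen independently of $\cA$. Suppose that for each $\cA$ with frames of norm at most one, with probability at least $2/3$, the bound $\max_t\sigma_t\le C\max_t\bar e_t$ holds for all rank-one tensors $\cL$. Then
\[
M\ge\frac{n_1m}{1024\,C^2}.
\]
\end{theorem}

\begin{proof}
Write $n=n_1$. As before we restrict the frames to one fibre, so that the input is an $n\times m$ matrix, and we project the output on that fibre. Let $W$ have independent $N(0,1/n)$ entries. Independently, let $u$ be uniform on $\{\pm n^{-1/2}\}^n$ and $j$ uniform on $\{1,\dots,m\}$. Let $L$ have $8Cu$ as column $j$ and zeros elsewhere. The input is $(L+W)/(10C)$.

By Gaussian concentration, all columns of $W$ have norm at most $2$ with probability at least $1-m\mathrm{e}^{-n/2}\ge5/6$. In that case the frames have norm at most one, and the competitor $L/(10C)$ has $\bar e_t\le1/(5C)$. If the algorithm also succeeds, then $\|10C\hA^{(j)}-8Cu\|\le2C+2\le4C$. Thus the event
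\[
E=\{\|\tfrac54\hA^{(j)}-u\|\le\tfrac12\}
\]
has probability at least $5/9$. Fix the random choices of the algorithm so that it still has probability at least $1/2$. We may assume that the measurements are orthonormal, given by a matrix $\Omega$ with at most $M$ rows.

Let $\mathbb{P}$ be the law of $(u,j,\Omega\operatorname{vec}(L+W))$ and $\mathbb{Q}$ the law of $(u,j,\Omega\operatorname{vec}W)$. The vector $\operatorname{vec}L$ has second moment matrix $64C^2I/(nm)$, so
\[
\mathrm{KL}(\mathbb{P}\,\|\,\mathbb{Q})=\frac n2\,\mathbb{E}\|\Omega\operatorname{vec}L\|^2\le\frac{32C^2M}{m}.
\]
On $E$, the signs of $u$ and $\hA^{(j)}$ disagree in at most $n/4$ positions. Under $\mathbb{Q}$ these two vectors are independent, so Hoeffding's inequality gives $\mathbb{Q}(E)\le\mathrm{e}^{-n/8}$. By the data processing inequality,
\[
\mathrm{KL}(\mathbb{P}\,\|\,\mathbb{Q})\ge\mathbb{P}(E)\log\frac1{\mathbb{Q}(E)}-\log2\ge\frac n{16}-\log2\ge\frac n{32}.
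\]
Comparing the two estimates proves the theorem.
\end{proof}

For a tensor with all dimensions equal to $n$, SMLN with fixed order, ranks and oversampling takes $M=O(n)$ measurements. Its worst-frame error can therefore exceed that of a rank-one model by a factor of order $\sqrt n$, whatever the sketching distributions and the recovery procedure.

\end{document}
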